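\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{A critical angle for the one-shot reduction\\ in singular control with stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
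\maketitle

\begin{abstract}
Moriarty (2015) showed that, in a certain parameter range and for small fuel, the finite-fuel problem of Karatzas, Ocone, Wang and Zervos is solved by a single burn and so reduces to optimal stopping. We ask whether this remains true in dimension $d\ge2$ when the running cost has no symmetry. We keep the terminal cost $\delta|x|^2$ and allow a smooth nonnegative running cost with bounded Hessian, under two conditions on the problem without fuel which in the original setting single out Moriarty's range. The one-shot waiting region is then a thin layer over part of a sphere and, borderline cases apart, the answer is decided by an explicit angle along the rim of that part. If the angle everywhere exceeds a universal constant $\theta^*$, one burn is exactly optimal at all small fuel levels $c$. If it lies in $(0,\theta^*)$ somewhere, one burn is suboptimal at every small $c$, with a worst-case loss of exact order $c^3$. Both cases occur for quadratic costs in the plane. The constant $\theta^*$ is defined by a planar obstacle problem and lies between $57^\circ$ and $79^\circ$.
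\end{abstract}

\section{Introduction}

Let $X$ be a Brownian motion in $\R^d$ started at $x$. This paper concerns the optimal stopping problems
\begin{equation}\label{eq:V}
\begin{aligned}
V(x;c)&:=\inf_{\tau}\EE\Big[\int_0^\tau e^{-\alpha t}f(X_t)\,dt+e^{-\alpha\tau}h(X_\tau;c)\Big],\\
h(x;c)&:=\min_{|y-x|\le c}\big(Q_0(y)+|x-y|\big),
\end{aligned}
\end{equation}
indexed by $c\ge0$, where $Q_0$ is the value of stopping $X$ with running cost $f$ and terminal cost $\delta|x|^2$. They describe a controller who holds $c$ units of fuel but may fire only once. If she may fire as often as she likes, she faces a problem of singular control with discretionary stopping, with value $Q(x;c)\le V(x;c)$. We say that the \emph{one-shot reduction} holds at the fuel level $c$ if $Q(\cdot;c)=V(\cdot;c)$.

For $d=1$ and $f(x)=\lambda x^2$ the control problem was posed and partly solved by Karatzas, Ocone, Wang and Zervos \cite{KOWZ}, following the infinite-fuel work of Davis and Zervos \cite{DZ}. Moriarty \cite{M} proved the one-shot reduction for small $c$ and $\lambda$ in an interval $(\lambda^\dagger,\alpha\delta)$. He found that any small amount of fuel opens a short waiting interval near $1/(2\delta)$, inside the stopping region of the problem without fuel. Moriarty and Rodosthenous \cite{MR}, from whom we take the term `one-shot', completed the solution for the remaining parameters and all fuel levels, and anticipated that the technique would apply to other problems. Both papers use the convex minorant method of \cite{DK}, which is one-dimensional. A multidimensional finite-fuel problem without stopping is studied in \cite{BS}. We know of no earlier result on the reduction in several dimensions.

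Our question is whether the reduction survives the loss of symmetry. Without symmetry the waiting interval may open along some rays from the origin and not along others. The waiting region then has an edge, which has no counterpart on the line. We show that, in the analogue of Moriarty's range, this edge is the only possible obstruction, and we determine when it is one, up to borderline cases.

\subsection{The critical angle}

Put $R=1/(2\delta)$ and $\Gamma=\{|x|=R\}$. On this sphere a unit of fuel saves exactly its price in terminal cost. Define
\begin{equation}\label{eq:k}
k(x):=f(x)+\frac{d-1}{2|x|}-\alpha\Big(|x|-\frac R2\Big),\qquad E:=\{y\in\Gamma:k(y)=0\}.
\end{equation}
Under Assumptions (A) and (B) of Section \ref{sec:back}, and for small $c$, the waiting region of \eqref{eq:V} is a layer of thickness of order $c$ over the part of $\Gamma$ where $k<0$ (Proposition \ref{prop:width}). We call $E$ the \emph{rim}. At $y\in E$ with $\nabla k(y)\ne0$, let
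\[
\theta(y)\in[0,\pi]\quad\text{be the angle between }\nabla k(y)\text{ and }y.
\]
Our main result, Theorem \ref{th:main}, provides a constant $\theta^*\in(57^\circ,79^\circ)$, independent of $d$, $\alpha$, $\delta$ and $f$, such that under (A) and (B):
\begin{enumerate}
\item[a)] if $\theta$ is defined and exceeds $\theta^*$ on the whole rim, then $Q(\cdot;c)=V(\cdot;c)$ for all small $c$;
\item[b)] if $0<\theta<\theta^*$ at some point of the rim, then $\sup_x(V-Q)(x;c)$ lies between two positive multiples of $c^3$ for all small $c$.
\end{enumerate}
Corollary \ref{cor:ex} exhibits both cases for $f(x)=\lambda|x-m|^2$ in the plane.

The reason is geometric. Magnified by $1/c$ about a rim point with $0<\theta<\pi$, problem \eqref{eq:V} becomes an obstacle problem in a planar strip with a linear source. In this picture a partial burn acts as a dilation about one point of the outer wall of the strip. So one shot can be optimal only if the limiting waiting region is star-shaped about that point. We show that the cube root of the limiting value function is concave. This reduces the whole gradient constraint to the question of whether the waiting region reaches the point, and $\theta^*$ is the angle at which it just does.

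Two of our tools are adapted from elliptic theory. The concavity proof uses the maximum principle of Korevaar \cite{Ko} and Kennington \cite{Ke}; the exponent $1/3$ for a positive concave source is Kennington's. For related results with free boundaries see \cite{GK}, and the announcement in \cite[Section 6]{Ki}. To pass from an approximate inequality to an exact one we use the quadratic perturbation familiar from directional monotonicity in the obstacle problem \cite{C,PSU}.

Section \ref{sec:back} sets out the problem and assumptions, and Section \ref{sec:family} locates the waiting region. Section \ref{sec:slack} establishes the gradient constraint away from the rim. The planar problem is studied in Section \ref{sec:model} and applied at the rim in Section \ref{sec:rim}. Section \ref{sec:ver} contains the verification argument and the main theorem.

\section{Background}\label{sec:back}

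Fix $d\ge2$, $\alpha,\delta>0$ and a smooth function $f:\R^d\to[0,\infty)$ with bounded second derivatives. Write $g(x)=\delta|x|^2$ and $X_t=x+W_t$, where $W$ is a standard Brownian motion in a filtration satisfying the usual conditions. A \emph{control} is an adapted right-continuous $\R^d$-valued process $\xi$ of finite variation with $\xi_{0-}=0$. Its Euclidean total variation on $[0,t]$ is $\check\xi_t$. With $Y=X+\xi$, the control problem is
\begin{equation}\label{eq:Q}
Q(x;c):=\inf_{\tau,\ \check\xi_\infty\le c}\EE\Big[\int_0^\tau e^{-\alpha t}f(Y_t)\,dt+\int_{[0,\tau]}e^{-\alpha t}d\check\xi_t+e^{-\alpha\tau}g(Y_\tau)\Big].
\end{equation}
Here $\tau$ ranges over stopping times, and terminal costs are zero on $\{\tau=\infty\}$. We put $Q_0=Q(\cdot;0)$, $\hat x=x/|x|$ and
\[
\cL=\tfrac12\Delta,\qquad \cR u=(\cL-\alpha)u+f,\qquad \kappa=\cR g .
\]
Then $k=\cR(|x|-R/2)$, and $k=\kappa-\delta$ on $\Gamma$. The following two assumptions are in force throughout.
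\begin{enumerate}
\item[(A)] $\nabla Q_0$ is Lipschitz, $Q_0=g$ in a neighbourhood of $\{|x|\le R\}$, $|\nabla Q_0|>1$ on $\{|x|>R\}$, and $\kappa>0$ on $\Gamma$.
\item[(B)] For some $N\ge0$ we have $\essinf_{|x|>R}(\Lambda+N\cR Q_0)>0$, where $n=\nabla Q_0/|\nabla Q_0|$ and, with the Hilbert--Schmidt norm on matrices,
\[
\Lambda:=n\cdot\nabla f-\alpha-\frac{|\nabla^2Q_0|^2-|\nabla^2Q_0\,n|^2}{2|\nabla Q_0|}.
\]
\end{enumerate}

\begin{Remark}
In the setting of \cite{M} we have $d=1$, $f=\lambda x^2$ with $\lambda<\alpha\delta$, and $\{Q_0=g\}=[-f_0,f_0]$. There (A) says that $f_0>1/(2\delta)$. Since $\Lambda=2\lambda|x|-\alpha$, (B) says that $f_0>\alpha/(2\lambda)$, which is exactly the range $\lambda\in(\lambda^\dagger,\alpha\delta)$. Appendix \ref{app} verifies (A) and (B) for anisotropic versions of these costs. Both assumptions also hold if $\kappa\ge\eps(1+|x|)$ on $\R^d$ for some $\eps>0$, since then $Q_0=g$ and $\Lambda$ has linear growth.
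\end{Remark}

We use It\^o's formula for functions in $W^{2,p}_{\rm loc}$ with $p$ large, and the following standard facts (see \cite{BL,F,Kr}). Call a function \emph{regular} if it belongs to $W^{2,p}_{\rm loc}$ for all $p<\infty$; such a function is $C^1$.

\begin{Proposition}\label{prop:std}
1. Let $\gamma:\R^d\to\R$ have a Lipschitz gradient, and let $u$ be the value of stopping $X$ with discount rate $\alpha$, running cost $f$ and terminal cost $\gamma$. Then $u$ is regular, $\cR u\ge0$ a.e., and $\cR u=0$ on $\{u<\gamma\}$. The exit time from $\{u<\gamma\}$ is optimal.

2. Let $S$ be the open slab between two parallel hyperplanes, with exit time $\tau_S$, and let $\ell$ be a Borel function of linear growth. Then $u(x)=\sup_{\tau\le\tau_S}\EE\int_0^\tau-\ell(X_t)\,dt$ is the unique nonnegative function of linear growth which is continuous on $\bar S$, regular in $S$, zero on $\partial S$, and satisfies $\cL u\le\ell$ a.e., with equality a.e.\ on $\{u>0\}$.
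\end{Proposition}

We also recall Caffarelli's nondegeneracy estimate \cite{C}. If $u\ge0$ is continuous on a closed ball $\bar B(x,\rho)\subset\R^d$, $u(x)>0$, and $\cL u\ge\gamma>0$ on $\{u>0\}$ for a constant $\gamma$, then
\begin{equation}\label{eq:nondeg}
\max_{\bar B(x,\rho)}u\ge\gamma\rho^2/d .
\end{equation}
This is the maximum principle for $u-\gamma|\cdot-x|^2/d$ on $\{u>0\}$.

From now on $c>0$ is sufficiently small, and $C$ denotes a positive constant, independent of $c$ and of the position, which may change from line to line.

\section{The one-shot family of optimal stopping problems}\label{sec:family}

\subsection{The obstacle}

Introduce the shell and the signed distance to it,
\[
\Sigma_c=\{R<|x|<R+c\},\qquad D=D(x;c)=(|x|-R-c)^+-(R-|x|)^+,
\]
and put $r=\cR h(\cdot;c)$. We write $h_c$ for $\partial h/\partial c$.

\begin{Lemma}\label{lem:obst}
The function $h$ is $C^1$ in $(x,c)$, $\nabla h(\cdot;c)$ is Lipschitz, and $h_c=-(|\nabla h|-1)^+$. Further, $r\ge0$ a.e.\ outside $\Sigma_c$. On a fixed neighbourhood of $\{|x|\le R\}$,
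\begin{equation}\label{eq:h}
h=|x|-R/2+\delta D^2,\qquad \nabla h=(1+2\delta D)\hat x,\qquad h_c=-2\delta D^+.
\end{equation}
\end{Lemma}

\begin{proof}
Near $\{|x|\le R\}$ we may replace $Q_0$ by $g$ in \eqref{eq:V}. The minimiser is then $y=x-\min\{c,(|x|-R)^+\}\hat x$, which gives \eqref{eq:h}. On $\{|x|<R\}$ we have $r=\cR Q_0\ge0$.

Let $|x|>R+c$. Since $|\nabla Q_0|>1$ on $\bar B(x,c)$, every minimiser $y$ lies on the boundary of this ball, and the Lagrange condition reads $x=y+cn(y)$. On $\{|y|>R\}$ the field $n$ is the projection of $\nabla Q_0$ onto the unit ball, so it is Lipschitz. Hence $y$ is unique, Lipschitz in $(x,c)$ and bi-Lipschitz in $x$. Differentiating $h=c+\min_{|e|=1}Q_0(x-ce)$ gives $\nabla h=\nabla Q_0(y)$ and $h_c=1-|\nabla Q_0(y)|$.

With $H=\nabla^2Q_0(y)$ we have, almost everywhere,
\[
\nabla^2h(x;c)=H\Big(I+c\,\frac{(I-nn^{\mathsf T})H}{|\nabla Q_0(y)|}\Big)^{-1}.
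\]
Take the trace and use $h=Q_0(y)+c$ and $f(x)=f(y)+c\,n\cdot\nabla f(y)+O(c^2)$. This gives, uniformly,
\begin{equation}\label{eq:expand}
r(x)=\cR Q_0(y)+c\Lambda(y)+O(c^2).
\end{equation}
As $\cR Q_0\ge0$, the right side is at least $c(\Lambda+N\cR Q_0)(y)-Cc^2$, which is positive by (B).
\end{proof}

\begin{Remark}
If $\Lambda<0$ somewhere in $\{Q_0<g\}$, then \eqref{eq:expand} shows that waiting also occurs away from $\Gamma$. This is the source of the second waiting component found in \cite{MR}. Assumption (B) rules it out.
\end{Remark}

\subsection{The waiting layer}

Let $w=h-V$ and $\cW_c=\{x:w(x;c)>0\}$. Let $\tau_c$ be the exit time of $X$ from $\cW_c$ and put $T(x)=\EE_x\tau_c$. By It\^o's formula and Proposition \ref{prop:std},
\begin{equation}\label{eq:w}
w(x;c)=\sup_\tau\EE\int_0^\tau-e^{-\alpha t}r(X_t)\,dt,\qquad(\cL-\alpha)w=r1_{\cW_c}\le r\quad\text{a.e.},
\end{equation}
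and $\tau_c$ attains the supremum. Any open set on which $r<0$ is therefore contained in $\cW_c$. Set
\[
\kappa_0=\tfrac12\min_\Gamma\kappa,\qquad K=2+\delta/\kappa_0,\qquad\cN_c=\{x:\big||x|-R\big|<Kc\}.
\]
From \eqref{eq:h}, almost everywhere,
\begin{equation}\label{eq:r}
r=k\ \text{ on }\Sigma_c,\qquad r=k+\delta+O(c)\ge\kappa_0\ \text{ on }\cN_c\setminus\Sigma_c .
\end{equation}

\begin{Lemma}\label{lem:exit}
Let $\sigma$ be the exit time from an open subset of $\cN_c$, starting from $x$. Then $\EE\sigma\le Cc^2$ and
\[
\EE\sigma^2+\EE\sup_{t\le\sigma}|X_t-x|^4+\EE\int_0^\sigma|X_t-x|^2dt\le Cc^2\,\EE\sigma .
\]
For $\varphi$ bounded and Lipschitz near $\Gamma$,
\begin{equation}\label{eq:freeze}
\EE\int_0^\sigma e^{-\alpha t}\varphi(X_t)\,dt=(\varphi(x)+O(c))\,\EE\sigma .
\end{equation}
\end{Lemma}

\begin{proof}
The first bound holds because $\cL(|x|-R)^2\ge\frac12$ on $\cN_c$. The Markov property gives $\EE\sigma^2=2\EE\int_0^\sigma\EE_{X_t}[\sigma]\,dt\le Cc^2\EE\sigma$. The other two terms are at most $C\EE\sigma^2$, by the Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities. A further use of Cauchy--Schwarz gives $\EE\int_0^\sigma|X_t-x|\,dt\le Cc\,\EE\sigma$. Together with $1-e^{-\alpha t}\le\alpha t$, this yields \eqref{eq:freeze}.
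\end{proof}

\begin{Lemma}\label{lem:layer}
We have $\overline{\cW_c}\subset\cN_c$, and on $\overline{\cW_c}$,
\begin{equation}\label{eq:bounds}
k\le Cc,\qquad w\le(Cc+k^-)\,T,\qquad D^2\le Cc^2(c+k^-).
\end{equation}
\end{Lemma}

\begin{proof}
Let $\phi\ge0$ be the compactly supported $C^1$ function with $\phi''=-2\delta$ on $(0,1)$, $\phi''=\kappa_0$ on the two adjoining intervals of length $\delta/\kappa_0$, and $\phi=0$ elsewhere. By \eqref{eq:r} and Lemma \ref{lem:obst}, the function $\bar w=c^2\phi((|x|-R)/c)$ satisfies $(\cL-\alpha)\bar w\le r$ a.e. Hence $w\le\bar w$ by \eqref{eq:w}, which proves the inclusion.

Since $r\ge k$ on $\cN_c$, \eqref{eq:w} and \eqref{eq:freeze} give $0<w\le(Cc-k)T$ on $\cW_c$. The first two bounds follow. For the third, apply \eqref{eq:nondeg} to $w$ on $B(x,|D(x)|)$ with $x\in\cW_c$ and $\gamma=\kappa_0$. On this ball $w\le Cc^2(c+k^-(x))$.
\end{proof}

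So there is no waiting near points of $\Gamma$ where $k>0$. Where $k<0$ the layer has the following cross-section.

\begin{Proposition}\label{prop:width}
Let $y\in\Gamma$ and $k(y)<0$. As $c\to0$, the set $\{s\in[-K,K]:(R+cs)\hat y\in\cW_c\}$ converges in Hausdorff distance to the interval
\[
I=\Big[\frac12-\frac{\delta}{2\kappa(y)},\ \frac12+\frac{\delta}{2\kappa(y)}\Big].
\]
\end{Proposition}

\begin{proof}
The functions $z\mapsto c^{-2}w(y+cz;c)$ and their Laplacians are uniformly bounded. By \eqref{eq:w} and \eqref{eq:r}, every locally uniform limit satisfies the conditions of Proposition \ref{prop:std}.2 in $\{|s|<K\}$, where $s=z\cdot\hat y$ and $\ell=\kappa(y)-\delta1_{(0,1)}(s)$. So does the $C^1$ function of $s$ which vanishes outside $I$ and has second derivative $2\ell$ on $I$. This function is therefore the limit, and it is positive inside $I$. As $I\supset[0,1]$, estimate \eqref{eq:nondeg} excludes waiting points at a fixed distance from $I$.
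\end{proof}

\section{The effect of a small additional burn}\label{sec:slack}

Of the variational inequalities for \eqref{eq:Q}, the function $V$ already satisfies $V\le g$ and $\cR V\ge0$. It remains to decide whether $|\nabla V|+V_c\le1$. Define
\[
P(x;c)=\EE_x\big[e^{-\alpha\tau_c}h_c(X_{\tau_c};c)\big],\qquad Z=1-P-|\nabla V| .
\]
Freeze the stopping time which is optimal at $(x,c)$, and regard its cost as a function of the initial position and the fuel level. This $C^1$ function touches $V$ from above at $(x,c)$. Hence $V_c=P$ wherever $V_c$ exists, and
\[
\nabla V(x;c)=\EE_x\Big[\int_0^{\tau_c}e^{-\alpha t}\nabla f(X_t)\,dt+e^{-\alpha\tau_c}\nabla h(X_{\tau_c};c)\Big].
\]
Thus $Z=\min_{|e|=1}Z^e$, where
\begin{equation}\label{eq:Ze}
Z^e(x)=\EE_x\Big[\int_0^{\tau_c}e^{-\alpha t}(\alpha-e\cdot\nabla f)(X_t)\,dt+e^{-\alpha\tau_c}(1-h_c-e\cdot\nabla h)(X_{\tau_c})\Big].
\end{equation}
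Outside $\cW_c$ we have $Z=(1-|\nabla h|)^+\ge0$.

\begin{Lemma}\label{lem:Z}
Let $J(x)=2\delta\,\EE_x[e^{-\alpha\tau_c}(R-|X_{\tau_c}|)^+]$. There is a constant $C_1$ such that on $\cW_c$,
\[
Z\ge J-(\hat x\cdot\nabla k+Cc)\,T\ge J-C_1c^2 .
\]
In particular $Z\ge-C_1c^2$ on $\R^d$.
\end{Lemma}

\begin{proof}
Put $\psi=1-e\cdot\hat x=\frac12|e-\hat x|^2$. By \eqref{eq:h}, on $\cN_c$,
\[
1-h_c-e\cdot\nabla h=2\delta D^-+(1+2\delta D)\psi\ge2\delta D^-+(1-2\delta Kc)\psi .
\]
Since $\cL\hat x=-(d-1)\hat x/(2|x|^2)$, we have $\alpha-e\cdot\nabla f+(\cL-\alpha)\psi=-e\cdot\nabla k$. Applying It\^o's formula to $\psi$ in \eqref{eq:Ze}, and then \eqref{eq:freeze}, we find
\[
Z^e\ge J+\tfrac14|e-\hat x|^2-(e\cdot\nabla k+Cc)T\ge J-(\hat x\cdot\nabla k+Cc)T-|\nabla k|^2T^2 .
\]
Now use $T\le Cc^2$.
\end{proof}

The next lemma converts approximate lower bounds for $Z$ into exact ones. Put $C_0=1+\max_{|x|\le2R}|\nabla f|$.

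\begin{Lemma}\label{lem:comp}
Let $O$ be bounded and open, and $x_0\in O\cap\cW_c$. Let $G\ge0$ be continuous on $\bar O$ and regular in $O$. Suppose that
\begin{enumerate}
\item[i)] $G=0$ on $O\setminus\cW_c$, and $(\cL-\alpha)G\ge2C_0$ a.e.\ on $O\cap\cW_c$;
\item[ii)] $Z\ge G-C_0|x-x_0|^2/d$ on $\partial O$.
\end{enumerate}
Then $Z(x_0)\ge0$.
\end{Lemma}

\begin{proof}
Let $\sigma\le\tau_c$ be the exit time from $O\cap\cW_c$, and $\tilde G=G-C_0|x-x_0|^2/d$. Then $(\cL-\alpha)\tilde G\ge C_0$ on $O\cap\cW_c$, and $Z(X_\sigma)\ge\tilde G(X_\sigma)$. The strong Markov property in \eqref{eq:Ze}, followed by It\^o's formula for $\tilde G$, gives
\[
Z(x_0)\ge\EE\Big[e^{-\alpha\sigma}Z(X_\sigma)-C_0\int_0^\sigma e^{-\alpha t}dt\Big]\ge\tilde G(x_0)\ge0.\qedhere
\]
\end{proof}

We shall build $G$ from $w$ and $\chi=\dist(\cdot,\R^d\setminus\Sigma_c)^2$. Away from the middle sphere $\Gamma'=\{|x|=R+c/2\}$ the function $\chi$ is regular, and
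\begin{equation}\label{eq:chi}
(\cL-\alpha)\chi=(1+O(c))1_{\Sigma_c}.
\end{equation}

\begin{Proposition}\label{prop:bulk}
There is a constant $A$ such that, for small $c$, $Z(x_0)\ge0$ whenever $x_0\in\cW_c$ and $k(x_0)\le-Ac$.
\end{Proposition}

\begin{proof}
Write $\mu=-k(x_0)$, so that $Ac\le\mu\le\delta$. Let $B=B(x_0,Lc)$ and $B'=B(x_0,(L+K+2)c)$. We shall choose $L$ first and then $A\ge1$. Once $A$ is large, $-2\mu\le k\le-\mu/2$ on $B'$.

\emph{Step 1.} With $\eta=\mu c/(200\delta)$, we claim that
\begin{equation}\label{eq:contain}
B'\cap\{R-\eta\le|x|<R+c\}\subset\cW_c .
\end{equation}
On $B'\cap\Sigma_c$ this holds because $r<0$. For $x\in B'$ with $R-\eta\le|x|\le R$, let $\sigma$ be the exit time from $\{R-2\eta<|x|<R+c\}$. It\^o's formula for $(|x|-R+2\eta)(R+c-|x|)$ gives $\EE\sigma\ge\eta c/2$. It\^o's formula for $D^2$ gives $\EE\int_0^\sigma1_{\{|X_t|<R\}}dt\le8\eta^2$. By \eqref{eq:w}, \eqref{eq:r} and \eqref{eq:freeze}, for $A$ large,
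\[
w(x;c)\ge(\mu/2-Cc)\,\EE\sigma-16\delta\eta^2\ge\mu\eta c/8-16\delta\eta^2>0 .
\]

\emph{Step 2.} Let $x\in\bar B\cap\Gamma'$, and consider the event that $|W_t+(K+1)(t/c)\hat x|<c/4$ for all $t\le c^2$. By scaling, its probability $p>0$ does not depend on $c$ or $x$. On this event $X$ leaves $\cN_c$ by time $c^2$ while staying in $B'\cap\{|x|<R+c\}$. By \eqref{eq:contain} we then have $\tau_c\le c^2$ and $|X_{\tau_c}|\le R-\eta$. So $J(x)\ge\delta p\eta$, and Lemma \ref{lem:Z} gives
\begin{equation}\label{eq:middle}
Z\ge(pA/200-C_1)c^2\quad\text{on }\bar B\cap\Gamma'.
\end{equation}

\emph{Step 3.} Take $O=B\setminus\Gamma'$ and $G=M(w/\mu+4\chi)$, where $M\min\{1,\kappa_0/\delta\}=2C_0$. Condition i) of Lemma \ref{lem:comp} follows from \eqref{eq:w}, \eqref{eq:r}, \eqref{eq:chi} and \eqref{eq:contain}. By \eqref{eq:bounds}, $G\le C_2c^2$ on $\bar B$, with $C_2$ independent of $L$ and $A$. Choose $L$ with $C_0L^2/d\ge C_1+C_2$, so that ii) holds on $\partial B$. Then choose $A$ as large as required above and with $pA/200\ge C_1+C_2$, so that ii) holds on $\bar B\cap\Gamma'$. The result follows from \eqref{eq:middle} if $x_0\in\Gamma'$, and from Lemma \ref{lem:comp} otherwise.
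\end{proof}

\section{Geometry of a planar obstacle problem}\label{sec:model}

In this section $X=(X^1,X^2)$ is a planar Brownian motion. For $\beta\ge0$ define
\begin{equation}\label{eq:U}
S=\R\times(0,1),\qquad\ell(z)=z_1+\beta z_2,\qquad U(z)=U_\beta(z)=\sup_{\tau\le\tau_S}\EE_z\int_0^\tau-\ell(X_t)\,dt .
\end{equation}
Extend $U$ by zero outside $S$, and put $\Omega=\{U>0\}$.

As a supremum of nonincreasing affine functions of $z_1$, the function $U$ is convex and nonincreasing in $z_1$. Clearly $\Omega\supset S\cap\{\ell<0\}$. The proof of Lemma \ref{lem:exit}, applied in the strip, gives $U(z)\le(C-z_1)\EE_z\tau$ for the exit time $\tau$ from $\Omega$. Therefore
\[
\Omega=\{z\in S:z_1<b(z_2)\}
\]
for a bounded function $b=b_\beta$ on $(0,1)$.

\begin{Proposition}\label{prop:concave}
The set $\Omega$ is convex, and $u=U^{1/3}$ is concave on $\bar\Omega$.
\end{Proposition}

\begin{proof}
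The function $\psi(z)=\cosh z_1\cos(2z_2-1)$ is positive on $\bar S$, and $\cL\psi<0$ there. For $\eps>0$ and $x_0,x_1\in\bar\Omega$ put
\[
m=\frac{x_0+x_1}2,\qquad\bar u=\frac{u(x_0)+u(x_1)}2,\qquad\Phi(x_0,x_1)=\bar u^3-U(m)-\eps\psi(m).
\]
It suffices to show that $\Phi\le0$ for every $\eps$. Suppose not. Since $z_1$ is bounded above on $\Omega$ and $U$ grows linearly, $\Phi$ attains a positive maximum. There $\bar u>0$, so we may assume $x_1\in\Omega$, and then $m\in S$.

If $x_0\in\partial\Omega$ and $\ell(x_0)>0$, then by \eqref{eq:nondeg} there are points within $2\rho$ of $x_0$ at which $u\ge\rho^{2/3}/C$, for all small $\rho$. Since $U$ is Lipschitz near $m$, moving $x_0$ to such a point increases $\Phi$. This case is therefore impossible. In the two remaining cases we find a smooth $\varphi$ such that
\begin{equation}\label{eq:test}
\varphi-U-\eps\psi\ \text{ has a local maximum at }m,\qquad\cL\varphi(m)\ge\ell(m).
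\end{equation}
This is a contradiction, because $\cL U\le\ell$ makes $\varphi-U-\eps\psi$ strictly subharmonic near $m$.

If $x_0\in\partial\Omega$ and $\ell(x_0)\le0$, take $\varphi(z)=U(2z-x_0)/8$. The function in \eqref{eq:test} is then $\Phi(x_0,2z-x_0)$, and $\cL\varphi(m)=\ell(x_1)/2\ge\ell(m)$.

If $x_0\in\Omega$, moving $x_0$ and $x_1$ in opposite directions shows that $\nabla u(x_0)=\nabla u(x_1)=:p$. With $a_i=u(x_i)/\bar u$, take
\[
\varphi(m+\zeta)=\Big(\tfrac12u(x_0+a_0\zeta)+\tfrac12u(x_1+a_1\zeta)\Big)^3 .
\]
Since $a_0+a_1=2$, the function in \eqref{eq:test} is $\Phi(x_0+a_0\zeta,x_1+a_1\zeta)$. Moreover
\[
\Delta\varphi(m)=\frac12\sum_{i=0,1}\big(3u(x_i)^2\Delta u(x_i)+6u(x_i)|p|^2\big)=\frac12\sum_{i=0,1}\Delta U(x_i)=2\ell(m).\qedhere
\]
\end{proof}

Thus $b$ is concave and extends continuously to $[0,1]$. Put $\omega(\beta)=b_\beta(1)$, so that the free boundary meets the outer wall at $(\omega(\beta),1)$.

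\begin{Proposition}\label{prop:beta}
The function $\omega$ is continuous and strictly decreasing. It has a unique zero $\beta^*$, and $1/5<\beta^*\le2/\pi$.
\end{Proposition}

\begin{proof}
We first show that, for $\eps>0$,
\begin{equation}\label{eq:omega}
\eps/10\le\omega(\beta)-\omega(\beta+\eps)\le\eps .
\end{equation}
The upper bound follows from $U_{\beta+\eps}(z_1-\eps,z_2)\ge U_\beta(z)$. For the lower bound let $z_2\ge3/4$ and $\tau\le\tau_S$, and let $\sigma$ be the first time that $X^2$ hits $1/2$. Then
\[
\EE(\tau-\sigma)^+\le\tfrac14\PP(\sigma<\tau),\qquad\EE(\tau\wedge\sigma)=\EE(X^2_{\tau\wedge\sigma}-z_2)^2\ge\tfrac1{16}\PP(\sigma<\tau).
\]
So $\EE\tau\le5\EE(\tau\wedge\sigma)\le10\EE\int_0^\tau X_t^2\,dt$. Hence $U_\beta(z_1+\eps/10,z_2)\ge U_{\beta+\eps}(z)$, which completes \eqref{eq:omega}.

Next let $s=(\ln2)/\pi$. The reward in \eqref{eq:U} for stopping on exit from $S\cap\{z_1<s\}$ solves $\cL v=\ell$ there with zero boundary values. By separation of variables it is
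\[
v(z)=-z_1(z_2-z_2^2)-\frac\beta3(z_2-z_2^3)+\sum_{j\ge1}\frac{4\big(2s1_{\{j\text{ odd}\}}+(-1)^{j+1}\beta\big)}{(j\pi)^3}\,e^{j\pi(z_1-s)}\sin j\pi z_2 .
\]
Therefore
\[
-\partial_2v(0,1)=-\frac{2\beta}3+\frac4{\pi^2}\sum_{j\ge1}\frac{2s1_{\{j\text{ odd}\}}+\beta}{2^jj^2}\ge-\frac{2\beta}3+\frac4{\pi^2}\Big(s+\frac{9\beta}{16}\Big).
\]
At $\beta=1/5$ the last term exceeds $0.134>2/15$. So $U\ge v>0$ in $S$ near $(0,1)$, and $\omega(1/5)>0$. With \eqref{eq:omega}, this gives a unique zero $\beta^*>1/5$.

Now compare $U$ with $\tilde U(z)=U(z_1,1-z_2)$ on $\{0<z_2<1/2\}$. The two agree on the boundary and grow linearly. Where $\tilde U>U$ we have $\cL(\tilde U-U)\ge\beta(1-2z_2)\ge0$. The maximum principle in the strip gives $\tilde U\le U$, so $b(0)\ge b(1)$. By concavity,
\begin{equation}\label{eq:bmin}
b_\beta\ge\omega(\beta)\quad\text{on }[0,1].
\end{equation}
At $\beta=\beta^*$ it follows that $\cL U=\ell1_\Omega\ge\ell1_{\{z_1<0\}}$ in $S$. We integrate against the harmonic function $e^{\pi z_1}\sin\pi z_2$. Green's formula applies because $U$ vanishes on $\partial S$ and for large $z_1$, while $U$ and $\cL U$, hence also $\nabla U$, grow linearly. We obtain
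\[
0=\int_S\cL U\,e^{\pi z_1}\sin\pi z_2\,dz\ge\int_{S\cap\{z_1<0\}}\ell\,e^{\pi z_1}\sin\pi z_2\,dz=\frac1{\pi^2}\Big(\beta^*-\frac2\pi\Big).\qedhere
\]
\end{proof}

\begin{Definition}\label{def:angle}
The \emph{critical angle} is $\theta^*=\operatorname{arccot}\beta^*$. By Proposition \ref{prop:beta}, $57^\circ<\theta^*<79^\circ$.
\end{Definition}

The counterpart of $Z$ in the planar problem will be
\[
Z_\infty(z):=3U(z)-z\cdot\nabla U(z)+\partial_2U(z),\qquad z\in S.
\]
Write $\varrho(z)=\min\{z_2,1-z_2\}^+$ for the distance to the complement of $S$.

\begin{Lemma}\label{lem:three}
Let $0\le\beta<\beta^*$ and $p\in\bar S$.
\begin{enumerate}
\item If $p\in\Omega$, then $Z_\infty(p)>0$.
\item If $p_1\ge b(p_2)$, then $\ell(p)>0$, and for every $M$ we have $Z_\infty\ge MU$ in $S$ near $p$.
\item If $p\in\partial S$ and $p_1<b(p_2)$, then $\min\{Z_\infty,U\}\ge\eps\varrho$ in $S$ near $p$, for some $\eps>0$.
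\end{enumerate}
\end{Lemma}

\begin{proof}
Here $\omega=\omega(\beta)>0$. By Proposition \ref{prop:concave}, the tangent plane to $U^{1/3}$ at $z\in\Omega$ is nonnegative at $(\omega,1)\in\bar\Omega$. Multiplied by $3U(z)^{2/3}$, this is the first inequality in
\begin{equation}\label{eq:key}
Z_\infty(z)\ge-\omega\,\partial_1U(z)\ge\frac{\omega\,U(z)}{b(z_2)-z_1},\qquad z\in\Omega .
\end{equation}
The second is the convexity of $U$ in $z_1$. Part 1 follows. So does part 2, using \eqref{eq:bmin}, the continuity of $b$, and $Z_\infty=U=0$ on $S\setminus\Omega$.

In part 3, $\Omega$ contains a half-disc centred at $p$. In $\Omega$ we have $-\partial_1U\ge0$ and $\cL(-\partial_1U)=-1$. Hence $-\partial_1U\ge(\rho^2-|z-z'|^2)/2$ on every disc $B(z',\rho)\subset\Omega$. Taking discs of a fixed radius tangent to $\partial S$ gives $-\partial_1U\ge\rho\varrho/2$ near $p$. The bound for $Z_\infty$ now follows from \eqref{eq:key}, and the bound for $U$ by integration in $z_1$.
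\end{proof}

\section{Free boundary analysis at the rim}\label{sec:rim}

\subsection{Magnification}

Let $y\in E$ be a point where the tangential gradient $\nabla_\Gamma k$ is nonzero and $\hat y\cdot\nabla k(y)\ge0$. Put
\[
a=|\nabla_\Gamma k(y)|,\qquad\beta=\hat y\cdot\nabla k(y)/a=\cot\theta(y).
\]
Let $c_j\to0$, and let $y_j\to y$ with $y_j\in E$. For each $j$ choose orthonormal coordinates $z$ with first axis along $\nabla_\Gamma k(y_j)$ and second axis along $\hat y_j$. Set
\[
U_j(z)=\frac{w(y_j+c_jz;c_j)}{ac_j^3},\qquad Z_j(z)=\frac{Z(y_j+c_jz;c_j)}{ac_j^2}.
\]
We regard $S$, $\ell$, $U=U_\beta$, $Z_\infty$ and $\varrho$ as defined on $\R^d$, independently of $z_3,\dots,z_d$. The rescaled shells converge locally to $S$, and $k(y_j+c_jz)/(ac_j)\to\ell(z)$ locally uniformly.

\begin{Lemma}\label{lem:blow}
1. $U_j\to U$ locally uniformly on $\R^d$, and in $C^1_{\rm loc}(S)$.

2. Let $F$ be continuous on a closed ball, with $F=0$ outside $S$ and $F\le Z_\infty$ in $S$. Then $Z_j\ge F-o(1)$ uniformly on the ball.
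\end{Lemma}

\begin{proof}
Write $c=c_j$ and $x=y_j+cz$, with $z$ in a fixed ball on which constants may depend. By \eqref{eq:bounds} and $k(y_j)=0$,
\begin{equation}\label{eq:Dsmall}
|D|\le Cc\,(c+|\cdot-y_j|)^{1/2}\quad\text{on }\overline{\cW_c}.
\end{equation}
Lemma \ref{lem:exit} gives $\EE_x|X_{\tau_c}-y_j|^4\le Cc^4$. On $\cN_c$ the function $\phi=(|x|-R)(R+c-|x|)$ satisfies $\cL\phi\le-\frac12$ and $\phi\ge-Cc|D|$. Hence $T(x)\le2\phi(x)^++Cc^{5/2}$. By \eqref{eq:bounds} and Lemma \ref{lem:Z}, uniformly on the ball,
\begin{equation}\label{eq:walls}
0\le U_j\le C\varrho+o(1),\qquad Z_j\ge-C\varrho-o(1).
\end{equation}

1. By \eqref{eq:bounds} the $U_j$ have linear growth on $\R^d$, uniformly in $j$. By \eqref{eq:w} and interior estimates they are bounded in $W^{2,p}_{\rm loc}(S)$. In view of \eqref{eq:w} and \eqref{eq:walls}, every subsequential limit satisfies the conditions of Proposition \ref{prop:std}.2, and so equals $U$. The convergence is uniform near $\partial S$ and outside $S$ by \eqref{eq:walls}.

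2. By \eqref{eq:walls} it suffices to show that $Z_j\ge Z_\infty-o(1)$ on compact subsets of $S$. Put
\[
v=|x|-R/2-V=w-\delta D^2,\qquad\Theta=3v-(x-y_j)\cdot\nabla v .
\]
In $\cW_c$ the function $v$ is smooth, $(\cL-\alpha)v=k$ and $|v|\le Cc^2$. So throughout $\cW_c$, by Taylor's formula,
\[
(\cL-\alpha)\Theta=k-(x-y_j)\cdot\nabla k-2\alpha v=O(|x-y_j|^2+c^2).
\]
On $\partial\cW_c$ both $w$ and $\nabla w$ vanish, so $v=-\delta D^2$ and $\nabla v=-2\delta D\hat x$. Also $(x-y_j)\cdot\hat x=|x|-R+O(|x-y_j|^2)$ and $D(|x|-R)=D^2+cD^+$. Therefore, throughout $\partial\cW_c$,
\[
\Theta=2\delta cD^+-\delta D^2+O(|D|\,|x-y_j|^2)\le-c\,h_c+C|D|\,|x-y_j|^2 .
\]
It\^o's formula, Lemma \ref{lem:exit} and \eqref{eq:Dsmall} now give
\[
\Theta(x)\le-cP(x;c)+Cc^{7/2}
\]
for $x=y_j+cz$ with $z$ in a compact subset of $S$. (If such an $x$ is not in $\cW_c$, then $\Theta(x)=P(x;c)=0$.) Near these points $v=w$, and $|\nabla w|\le Cc^2$ by part 1. Thus $|\nabla V|=|\hat x-\nabla w|\le1-\hat x\cdot\nabla w+Cc^4$, and
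\[
Z(x)\ge\Theta(x)/c+\hat x\cdot\nabla w(x)-Cc^{5/2}.
\]
After division by $ac^2$, the right side converges uniformly to $Z_\infty$ by part 1.
\end{proof}

\subsection{The two sides of the critical angle}

\begin{Proposition}\label{prop:good}
Suppose that $\nabla k(y)\ne0$ and $\theta(y)>\theta^*$ for every $y\in E$. Then $Z(\cdot;c)\ge0$ on $\R^d$ for all small $c$.
\end{Proposition}

\begin{proof}
Otherwise there are $c_j\to0$ and $x_j\in\cW_{c_j}$ with $Z(x_j;c_j)<0$. By \eqref{eq:bounds} and Proposition \ref{prop:bulk}, $|k(x_j)|\le Cc_j$. Along a subsequence, $x_j\to y\in E$. Lemma \ref{lem:Z} forces $\hat y\cdot\nabla k(y)\ge0$. The hypothesis then gives $\nabla_\Gamma k(y)\ne0$ and $\beta=\cot\theta(y)\in[0,\beta^*)$.

By the implicit function theorem there are $y_j\in E$ with $|x_j-y_j|\le Cc_j$. Magnify about $y_j$. Along a further subsequence the images of the $x_j$ converge to a point $p$, and $p\in\bar S$ by \eqref{eq:Dsmall}. We follow the three cases of Lemma \ref{lem:three}.

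In case 1, Lemma \ref{lem:blow}.2 gives $Z(x_j;c_j)>0$ for large $j$, a contradiction.

In each of cases 2 and 3 we shall find a fixed small ball about $p$ and functions $G_j$ with two properties. First, $G_j$ satisfies condition i) of Lemma \ref{lem:comp} on the corresponding ball in the original coordinates. Second, $G_j(y_j+c_j\cdot)/(ac_j^2)$ converges uniformly to a function $F$ as in Lemma \ref{lem:blow}.2. Then $Z\ge G_j-o(c_j^2)$ on that ball. So condition ii) holds for $O=B(x_j,\rho c_j)$, with $\rho>0$ small and fixed and $j$ large. Lemma \ref{lem:comp} then gives $Z(x_j;c_j)\ge0$, again a contradiction.

In case 2 take $G_j=Mw/c_j$, where $Ma\ell(p)=4C_0$. On a small ball we have $r\ge k\ge ac_j\ell(p)/2$, which gives i). The limit is $F=MU$, and $F\le Z_\infty$ near $p$ by Lemma \ref{lem:three}.2.

In case 3 take $G_j=M(w+\chi)$, where $M\min\{\kappa_0,\frac12\}=2C_0$. The differential inequality in i) follows from \eqref{eq:r} and \eqref{eq:chi}, because $k=O(c_j)$ on the ball. The limit is $F=M\varrho^2/a$, and $F\le Z_\infty$ near $p$ by Lemma \ref{lem:three}.3. It remains to show that $G_j$ vanishes off $\cW_{c_j}$, that is, that $U_j>0$ in the rescaled shell near $p$.

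Fix a small $\rho'$. For large $j$, each point of the rescaled shell within $\rho'/2$ of $p$ lies in an open ball $B(z',\rho')$ contained in that shell. On this ball $U_j+C(\rho'^2-|z-z'|^2)$ is nonnegative and superharmonic, with $C$ independent of $\rho'$. On $B(z',\rho'/2)$ it is at least $\eps\rho'/4$, by Lemmas \ref{lem:three}.3 and \ref{lem:blow}.1. Comparison with a radial harmonic function bounds it below by $\eps'(\rho'-|z-z'|)$, where $\eps'>0$ depends only on $\eps$ and $d$. Hence
\[
U_j(z)\ge(\eps'-2C\rho')(\rho'-|z-z'|)>0\quad\text{on }B(z',\rho'),
\]
provided that $\rho'<\eps'/(2C)$.
\end{proof}

\begin{Proposition}\label{prop:bad}
Suppose that $\nabla k(y)\ne0$ and $0<\theta(y)<\theta^*$ for some $y\in E$. Then there are $\gamma\in(0,1)$, $\eps>0$ and, for every small $c$, points $x_c,x_c'$ with $|x_c-x_c'|=(1-\gamma)c$ such that
\[
(1-\gamma)c+V(x_c';\gamma c)\le V(x_c;c)-\eps c^3 .
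\]
\end{Proposition}

\begin{proof}
Magnify about $y$. Since $\beta>\beta^*$ we have $\omega(\beta)<0$, so $e_2=(0,1,0,\dots,0)$ lies outside the closure of $\{U>0\}$. Fix $z'$ with $U(z')>0$. Choose $\gamma$ so small that $U(z)=0$ at $z=\gamma z'+(1-\gamma)e_2$. Put
\[
x_c=y+cz,\qquad x_c'=x_c-(1-\gamma)c\,\hat x_c=y+\gamma cz'+O(c^2).
\]
For small $c$ we have $x_c'\in\Sigma_{\gamma c}$ and $x_c\in\Sigma_c$. So $h(x_c;c)=(1-\gamma)c+h(x_c';\gamma c)$ by \eqref{eq:h}. Lemma \ref{lem:blow}.1 now gives
\[
V(x_c;c)-(1-\gamma)c-V(x_c';\gamma c)=w(x_c';\gamma c)-w(x_c;c)=ac^3\big(\gamma^3U(z')+o(1)\big).\qedhere
\]
\end{proof}

\section{Verification}\label{sec:ver}

The \emph{one-shot policy} with fuel $c$ is:
\begin{enumerate}
\item[a)] wait until $X$ leaves $\cW_c$;
\item[b)] jump to the minimiser in the definition of $h(X_{\tau_c};c)$;
\item[c)] use no further fuel, and stop on reaching $\{Q_0=g\}$.
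\end{enumerate}
By Proposition \ref{prop:std} and the strong Markov property its cost is $V(x;c)$. Hence $Q\le V$. The opposite bound comes from the following verification lemma.

\begin{Lemma}\label{lem:ver}
Let $\eps\ge0$ and let $c_0$ be small. If $Z\ge-\eps$ on $\R^d\times(0,c_0)$, then $Q(x;c)\ge V(x;c)-\eps c$ for all $x$ and all $c<c_0$.
\end{Lemma}

\begin{proof}
The first derivatives of $f$ and $h$ grow linearly in $x$. So $V$ is locally Lipschitz in $(x,c)$, and its derivatives have the same growth. It satisfies $0\le V\le g$, $\cR V(\cdot;c)\ge0$, and $|\nabla V|+V_c\le1+\eps$ a.e.

Mollify $V$ at scale $\eta$, using an even kernel in $x$ and averaging over fuel levels in $(c+\eta,c+2\eta)$. The smooth function $V^\eta$ satisfies the same inequalities, with $f$ and $g$ replaced by their mollifications $f^\eta$ and $g^\eta$. These converge uniformly, because $f$ and $g$ have bounded Hessians. The gradient inequality also gives $V^\eta(x;c)\le V^\eta(x+\zeta;c-|\zeta|)+(1+\eps)|\zeta|$ for $|\zeta|\le c$, which handles jumps. For admissible $(\xi,\tau)$ and $\sigma=\tau\wedge m$, It\^o's formula for $e^{-\alpha t}V^\eta(Y_t;c-\check\xi_t)$ yields
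\[
V^\eta(x;c)\le\EE\Big[\int_0^\sigma e^{-\alpha t}f^\eta(Y_t)\,dt+(1+\eps)\int_{[0,\sigma]}e^{-\alpha t}d\check\xi_t+e^{-\alpha\sigma}g^\eta(Y_\sigma)\Big].
\]
Let $\eta\to0$ and then $m\to\infty$, using $|Y|\le|X|+c$ for dominated convergence.
\end{proof}

\begin{Theorem}\label{th:main}
Let $d\ge2$, let $f\ge0$ be smooth with bounded second derivatives, and assume (A) and (B). Let $\theta^*$ be the angle of Definition \ref{def:angle}. There are $c_0,C>0$ such that the following hold for every $c\in(0,c_0)$.
\begin{enumerate}
\item $0\le V(x;c)-Q(x;c)\le Cc^3$ for all $x\in\R^d$.
\item If $\nabla k(y)\ne0$ and $\theta(y)>\theta^*$ for every $y\in E$, in particular if $E$ is empty, then $Q(\cdot;c)=V(\cdot;c)$. The one-shot policy is then optimal from every initial position.
\item If $\nabla k(y)\ne0$ and $0<\theta(y)<\theta^*$ for some $y\in E$, then $\sup_x(V-Q)(x;c)\ge c^3/C$. A saving of this order is achieved with two burns.
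\end{enumerate}
\end{Theorem}

\begin{proof}
By Lemma \ref{lem:Z}, $Z\ge-4C_1c^2$ on $\R^d\times(0,2c)$, so Lemma \ref{lem:ver} gives part 1. Part 2 follows from Proposition \ref{prop:good} and Lemma \ref{lem:ver} with $\eps=0$. For part 3, start at the point $x_c$ of Proposition \ref{prop:bad}, jump to $x_c'$, and follow the one-shot policy with the remaining fuel $\gamma c$.
\end{proof}

\begin{Remark}
In \cite{M,MR} a shot uses all the fuel, whereas \eqref{eq:V} allows a smaller one. If $k<0$ on all of $\Gamma$, as in \cite{M}, then $E$ is empty and $\Sigma_c\subset\cW_c$. The optimal policy then spends either no fuel or all of it, so part 2 extends the reduction of \cite{M} in its original form.

The theorem does not decide the reduction when the hypothesis of part 2 fails only at rim points where $\theta=\theta^*$, $\theta=0$ or $\nabla k=0$. We do not have a closed form for $\theta^*$.
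\end{Remark}

Moving the centre of the quadratic running cost is enough to produce both outcomes.

\begin{Corollary}\label{cor:ex}
Let $d=2$, $\alpha=4$, $\delta=\frac12$ and $f(x)=\lambda|x-(\frac12,0)|^2$. There is $\lambda_1\in(4.4,5.3)$ such that the one-shot reduction holds for all small $c$ if $\lambda\in(4,\lambda_1)\cup(6,\infty)$, and fails for all small $c$ if $\lambda\in(\lambda_1,6)$.
\end{Corollary}

\begin{proof}
For $\lambda>4$ the function $\kappa=1-2|x|^2+f$ is a strictly convex quadratic with minimum $(\lambda-4)/(2\lambda-4)>0$. So (A) and (B) hold. Here $R=1$, and in terms of the polar angle $\phi$ we have on $\Gamma$
\[
k=\lambda(\tfrac54-\cos\phi)-\tfrac32,\qquad\hat x\cdot\nabla k=\lambda(2-\cos\phi)-\tfrac92,\qquad|\nabla_\Gamma k|=\lambda|\sin\phi| .
\]
The rim is empty for $\lambda>6$. For $4<\lambda<6$ it consists of two points, at which
\[
\cot\theta=\frac{3(\lambda-4)}{\sqrt{(6-\lambda)(9\lambda-6)}} .
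\]
This increases from $0$ to $\infty$. It is below $1/5$ at $\lambda=4.4$ and above $2/\pi$ at $\lambda=5.3$. Let $\lambda_1$ be the point where it equals $\beta^*$.
\end{proof}

\appendix
\section{Assumptions (A) and (B) for anisotropic quadratic costs}\label{app}

Fix $\delta$ and a positive definite quadratic form $q$ with $q<d\delta$ on $\Gamma$, and let $f=\alpha\delta|x|^2-q$. This corresponds to taking $\lambda$ below $\alpha\delta$ in \cite{M}. We show that (A) and (B) hold for all large $\alpha$. Constants here do not depend on $\alpha\ge1$.

We have $\kappa=d\delta-q$, so
\[
w_0(x):=g(x)-Q_0(x)=\sup_\tau\EE\int_0^\tau e^{-\alpha t}\big(q(x+W_t)-d\delta\big)\,dt
\]
is convex and satisfies $0\le\alpha w_0\le q+\cL q/\alpha$. Hence $\cL w_0\le\alpha w_0+\kappa\le C$, and convexity gives $0\le\nabla^2w_0\le CI$. It follows that $|\nabla w_0|^2\le2Cw_0\le C'(1+|x|^2)/\alpha$.

Choose $R<R_1<R_2$ with $\kappa>0$ on $\{|x|\le R_2\}$. By \eqref{eq:nondeg}, $w_0=0$ on $\{|x|\le R_1\}$ for large $\alpha$. Uniformly on $\{|x|\ge R_1\}$ we have $\nabla Q_0=2\delta x+o(1)|x|$ as $\alpha\to\infty$. So for large $\alpha$, on this set, $|\nabla Q_0|>1$ and
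\[
\Lambda\ge\alpha\big((2\delta-o(1))|x|-1\big)-C|x|\ge1 .
\]
On $\{R<|x|<R_1\}$ the function $\Lambda$ is bounded and $\cR Q_0=\kappa$ is bounded away from zero. This proves (A) and (B).

Finally $k=(d-1)/(2|x|)+\alpha\delta(|x|-R)^2-q$, whose radial derivative on $\Gamma$ is negative. So $\theta>\pi/2$ on the rim, and Theorem \ref{th:main}.2 applies. For large $\alpha$ and small fuel one shot is optimal, and the waiting layer lies over $\Gamma\cap\{q>(d-1)\delta\}$.

\end{document}
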